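# On Almost Everywhere Differentiability for Minty Variational Inequalities in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper asks how much smoothness is forced on an objective by the Minty variational inequality built on the oriented distance, and by the associated generalized quasiconvexity of Crespi, Ginchev and Rocca. The spaces are finite-dimensional, the norm is arbitrary, and the ordering cone is closed, convex and pointed. Every generalized quasiconvex vector function is shown to be Fréchet differentiable almost everywhere, with no continuity or measurability assumed. This extends Crouzeix's theorem to a class whose linear scalarizations need not be quasiconvex. Further, any continuous vector function is differentiable at almost every properly efficient solution of the inequality. For continuous set-valued functions whose values are finite sets, the positive linear scalarizations are approximately differentiable at almost every solution. Ordinary differentiability can fail on a set of positive measure already with two-point values. With compact convex values in dimension $m\ge2$, every function on a cube with modulus of continuity $O((\log(2/r))^{-\alpha})$, $\alpha>2/(m-1)$, is a linear scalarization of a continuous set-valued function for which all points solve the inequality. For $0<\alpha<2/(m-1)$ this is false.

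*2020 Mathematics Subject Classification:* 49J40, 49J53, 26B05, 26B25, 90C29.

*Keywords:* Minty variational inequalities, oriented distance, generalized quasiconvexity, almost everywhere differentiability, self-contracted curves.

## 1. Introduction

A solution of a Minty variational inequality (for short, VI) of differential type carries information about the whole objective. Crespi, Ginchev and Rocca [4] showed that a radially lower semicontinuous real function increases along the rays starting at any solution. In [5, 6] they extended this principle to vector and set-valued problems. For weak minimizers they scalarize by the oriented distance. They also introduce $\Xi$-quasiconvex functions, for which every minimizer in the sense of this scalarization solves the VI.

The present paper asks whether these radial properties force differentiability. For real functions the answer is known. The objective is constant on the solution set, and a quasiconvex function on $\mathbb R^n$ is differentiable almost everywhere by a theorem of Crouzeix [9]. A vector objective, however, may vary on the solution set. Crouzeix's theorem carries over to cone-quasiconvex functions through the extreme directions of the polar cone [1], but the linear scalarizations of a $\Xi$-quasiconvex function need not be quasiconvex. We have not found the question in the literature. Later work on set-valued Minty VI, such as [7, 8], concerns optimality conditions.

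We work in finite dimensions, with any norm and any pointed closed convex cone. We prove that every $\Xi$-quasiconvex vector function is differentiable almost everywhere, and that every continuous vector function is differentiable at almost all properly efficient solutions of the VI. For continuous set-valued functions whose values are finite sets, only approximate differentiability survives. For compact convex values in dimension at least two, any Hölder function on a cube can occur as a linear scalarization, even when every point solves the VI. We also find the critical exponent for this phenomenon on a logarithmic scale.

The closest geometric results concern curves with increasing chords [17] and self-contracted curves. Bounded self-contracted curves have finite length in Euclidean spaces [10], in finite-dimensional normed spaces [19], and in wide classes of metric spaces [12, 18, 20]. The theorem of Stepanov and Teplitskaya [19] settles our vector problem for one variable and the cone $\{0\}$. Two further difficulties arise in general. The distance to a cone vanishes on that cone, so the results for metrics do not apply. Moreover, it bounds the increments of the objective from one side only, so in several variables narrow downward spikes have to be excluded separately.

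In Sec. 2 we pose the problem and state the result for vector functions. Sec. 3 gives a length estimate for degenerate gauges, and Sec. 4 derives differentiability from it. Secs. 5 and 6 treat set-valued functions with finite and with convex values.

## 2. Notation and Setting

Throughout, $K\subset\mathbb R^n$ is a convex set with nonempty interior, $Y$ is a normed space of finite dimension $m\ge1$, and $C\subset Y$ is a closed convex cone with $C\cap(-C)=\{0\}$. Its positive polar cone is $C'$. The words "null" and "almost every" refer to Lebesgue measure, and "differentiable" means Fréchet differentiable.

A set-valued function (for short, svf) $F:K\rightsquigarrow Y$ always has nonempty compact values, and its continuity refers to the Hausdorff distance. A vector function $f$ is identified with the svf $x\mapsto\{f(x)\}$. The linear scalarizations of $F$ are
$$\varphi_\xi(x)=\min\langle\xi,F(x)\rangle,\qquad \xi\in C'.$$

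Let $D(y,A)=d(y,A)-d(y,Y\setminus A)$ be the oriented distance [14]. Following [6, Sec. 5], for $x^0\in K$ we put
$$\phi_{x^0}(x)=\sup_{y^0\in F(x^0)}\ \inf_{y\in F(x)}D(y-y^0,-C).\tag{1}$$
The point $x^0$ solves the Minty VI if
$$\phi_{x^0}'(x,x^0-x)\le0,\qquad x\in K,\tag{2}$$
where the prime denotes the lower Dini directional derivative.

**Theorem 2.1.** [4, 6] *Let $\phi_{x^0}$ be lower semicontinuous on each ray starting at $x^0$. Then $x^0$ solves (2) if and only if $\phi_{x^0}$ is nondecreasing along these rays.*

The svf $F$ is *$\Xi$-quasiconvex* if, for every $x^0\in K$, the function $\phi_{x^0}$ is quasiconvex on each ray starting at $x^0$. This is the notion of [6, Sec. 6] for $\Xi=\{D(\cdot,-C)\}$, the only choice of $\Xi$ used here.

Solutions of (2) and $\Xi$-quasiconvexity can be treated together. Put $p(y)=d(y,-C)$ and
$$e(a,x)=\max\{\phi_a(x),0\}=\max_{y^0\in F(a)}\ \min_{y\in F(x)}p(y-y^0).\tag{3}$$
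We call $a\in K$ a *centre* of $F$ if
$$e(a,x)\le e(a,z)\quad\text{whenever } z\in K,\ x\in[a,z].\tag{4}$$
The set of centres is denoted by $S(F)$, or simply by $S$.

**Proposition 2.1.**

i) *A solution $x^0$ of (2) is a centre if $\phi_{x^0}$ is radially lower semicontinuous, in particular if $F$ is continuous.*

ii) *If $F$ is $\Xi$-quasiconvex, then $S=K$.*

iii) *If $S=K$ and $e(a,x)>0$ for all $a\ne x$, then $F$ is $\Xi$-quasiconvex and every point of $K$ solves (2).*

*Proof.* Part i) follows from Theorem 2.1. Since $\phi_a(a)\le0$, radial quasiconvexity gives $\phi_a(x)\le\max\{0,\phi_a(z)\}$ for $x\in[a,z]$, which proves ii). In iii) we have $\phi_a=e(a,\cdot)$ away from $a$, so each $\phi_a$ is nondecreasing along the rays from $a$. ■

We call $x^0$ *properly efficient* for $f:K\to Y$ if, for some $M$,
$$\|f(x)-f(x^0)\|\le M\,p(f(x)-f(x^0))\quad\text{for all } x\in K \text{ near } x^0.\tag{5}$$
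This is a local form of super efficiency [2]. By compactness of the unit sphere, (5) holds whenever $f(K)-f(x^0)$ lies in a closed cone meeting $-C$ only at $0$. So it covers proper efficiency in the usual sense of Benson.

**Theorem 2.2.** *With $K$, $Y$ and $C$ as above, let $f:K\to Y$ be an arbitrary function.*

i) *There is a constant $\Lambda$, depending only on the norm and on $C$, such that for any centres $x_0,\dots,x_k$ lying in this order on a line,*
$$\sum_{i=1}^k\|f(x_i)-f(x_{i-1})\|\le\Lambda\max_{i,j}\|f(x_i)-f(x_j)\|.$$

ii) *The function $f$ is differentiable at almost every properly efficient centre. In particular, a continuous $f$ is differentiable at almost every properly efficient solution of (2).*

iii) *The function $f$ is differentiable at almost every interior point of $S$. In particular, every $\Xi$-quasiconvex $f$ is differentiable almost everywhere in $K$.*

The proof is given in Sec. 4. For $Y=\mathbb R$ and $C=\mathbb R_+$, the last assertion is Crouzeix's theorem.

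The next two examples show the limits of Theorem 2.2. In both, $K=[0,1]$, $Y=\mathbb R^3$ has the maximum norm and $C=\mathbb R^3_+$, so that $D(y,-C)=\max_iy_i$.

*Example 2.1.* Let $g$ have bounded variation, let $v(t)$ be its variation on $[0,t]$, and put $f=(v,-v,g)$. Then $\phi_{t_0}(t)=|v(t)-v(t_0)|$, so $f$ is $\Xi$-quasiconvex. Together with i), this shows that the components of bounded $\Xi$-quasiconvex functions $[0,1]\to\mathbb R^3$ are exactly the functions of bounded variation.

*Example 2.2.* Let $Z\subset[0,1]$ be the Cantor set of measure $1/2$ obtained by removing middle intervals of length $4^{-k}$ at step $k$. Put $f(t)=(t,-t,-d(t,Z)^{1/3})$. All points are efficient. Every $t_0\in Z$ solves (2), since $\phi_{t_0}(t)=|t-t_0|$. Within distance $2^{-k}$ of $t_0$ lies the midpoint of a gap of length $4^{-k}$, so $f$ is not differentiable at $t_0$. Thus proper efficiency cannot be replaced by efficiency in ii).

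*Remark 2.1.* The assumptions on $Y$ and $C$ cannot be dropped. Every function with values in $C\cap(-C)$ has $S=K$. The classical curve $t\mapsto\mathbf 1_{[0,t]}$ in $L^2[0,1]$, with $C=\{0\}$, is $\Xi$-quasiconvex and nowhere differentiable.

## 3. The Approach Through Length Estimates

In this section and the next, $V$ is a finite-dimensional real vector space and $p$ is any *gauge* on $V$. By this we mean a sublinear function $p:V\to[0,\infty)$ for which
$$|v|=\max\{p(v),p(-v)\}$$
is a norm. A gauge may vanish on a cone, and it is $1$-Lipschitz for $|\cdot|$. The function $d(\cdot,-C)$ is a gauge because $C$ is closed and pointed.

**Theorem 3.1.** *There is a constant $\Lambda$, depending only on $\dim V$, with the following property. If $y_0,\dots,y_T\in V$ satisfy*
$$p(y_j-y_i)\le p(y_k-y_i)\quad\text{for } i\le j\le k,\tag{6}$$
*then $\sum_{t<T}|y_{t+1}-y_t|\le\Lambda\max_{i,j}|y_i-y_j|$.*

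For a norm $p$ this is the rectifiability theorem of [19], see also [18]. The idea of a weighted sum of distances over a moving tuple of indices is due to Zolotov [20, Lemma 11]. We add a linear term, which pays for the chords on which $p$ degenerates.

*Proof.* Put $\nu=\dim V$ and $\delta=1/(2\nu)$.

*Step 1: a linear functional.* The set $P=\{\xi\in V^*\mid \xi\le p\}$ is compact and convex, and its support function is $p$. It contains $0$ and separates the points of $V$, so it has nonempty interior. Let $\eta$ be its centroid. Minkowski's inclusion $\eta-P\subset\nu(P-\eta)$ gives
$$(\nu+1)\eta(v)+p(-v)\le\nu\,p(v),\qquad v\in V.$$
If $p(v)\le\delta|v|$, then $p(-v)=|v|$. Hence
$$|\eta(v)|\le|v|\ \text{ for all } v,\qquad \eta(v)\le-\tfrac\delta2|v|\ \text{ if } p(v)\le\delta|v|.\tag{7}$$

*Step 2: reduced chains.* Call a pair $i<j$ *descending* if $p(y_j-y_i)\le\delta|y_j-y_i|$. Call a triple $i<j<k$ *straight* if
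$$p(y_k-y_i)\ge p(y_j-y_i)+\tfrac\delta2|y_k-y_j|.$$
An increasing chain of indices is *reduced* if it contains no descending pair and no straight triple.

Partition the unit sphere into $q=q(\nu)$ sets of diameter at most $\delta/2$. Colour each non-descending pair $i<j$ by the set containing the direction of $y_j-y_i$. If $(i,j)$ and $(j,k)$ have the same colour, then $(i,j,k)$ is straight. Indeed, for $u=y_j-y_i$ and $v=y_k-y_j$,
$$p(u+v)\ge p\Big(u+\frac{|v|}{|u|}u\Big)-\frac\delta2|v|\ge p(u)+\frac\delta2|v|.$$

We now use a standard counting argument. In a reduced chain, assign to each index the set of colours of the pairs ending at it. For $i<j$, the colour of $(i,j)$ belongs to the set of $j$ but not to that of $i$. These sets are therefore distinct, and a reduced chain has fewer than $N=2^q+1$ members.

*Step 3: the potential.* For each $t$ we define a reduced chain $a_1<\dots<a_k=t$, starting with the chain $(0)$. We extend it to an $N$-tuple by putting $a_l=t$ for $l>k$.

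To pass from $t$ to $t+1$, let $j\le k$ be the least index for which $(a_1,\dots,a_j,t+1)$ is not reduced. If there is none, let $j=k+1$. The new chain is $(a_1,\dots,a_{j-1},t+1)$. In the $N$-tuple, every $a_l$ with $l\ge j$ is thus replaced by $t+1$.

Put $c=\delta^2/8$, $M=1+1/\delta$, $\rho=c/(8NM)$, and
$$B_l=\sum_{i<l}p(y_{a_l}-y_{a_i})-\frac\delta4\eta(y_{a_l}),\qquad \Phi=\sum_{l=1}^N\rho^lB_l.$$
Consider one passage and let $v=y_{t+1}-y_{a_j}$. The numbers $B_l$ with $l<j$ do not change. By (6), none of the $p$-terms in $B_j$ decreases. If $j\le k$, the descending pair or straight triple that appears must contain both $a_j$ and $t+1$. So there are three cases.

- The pair $(a_j,t+1)$ is descending. By (7), $B_j$ increases by at least $\delta^2|v|/8$.
- A triple $(a_i,a_j,t+1)$ is straight. One $p$-term increases by at least $\delta|v|/2$, so $B_j$ increases by at least $\delta|v|/4$.
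- We have $j=k+1$. Then $(t,t+1)$ is not descending, and the $p$-term with $i=k$ increases from $0$ to $p(v)\ge\delta|v|$.

In every case $B_j$ increases by at least $c|v|$.

For $l\ge j$, either $a_l=a_j$ or the pair $(a_j,a_l)$ is not descending. By (6),
$$\delta|y_{a_l}-y_{a_j}|\le p(y_{a_l}-y_{a_j})\le p(v)\le|v|.$$
So each replaced point moves by at most $M|v|$. In particular $|y_{t+1}-y_t|\le M|v|$, and each $B_l$ with $l>j$ changes by at most $2NM|v|$. Consequently $\Phi$ increases by at least
$$\rho^j(c-4NM\rho)|v|\ge\frac{c\rho^N}{2M}|y_{t+1}-y_t|.$$
The total increase of $\Phi$ is at most $N\max_{i,j}|y_i-y_j|$. Summing over $t$ completes the proof. ■

We shall use the following classical facts.

**(A)** For a measurable $g:\mathbb R^n\to V$, the set where a given approximate partial derivative exists is measurable. The set where all of them exist is, up to a null set, a countable union of measurable sets on each of which $g$ is Lipschitz [13, 3.1.4 and 3.1.8].

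**(B)** Any function $g$ from an open subset of $\mathbb R^n$ to $V$ is differentiable at almost every point $a$ at which $|g(x)-g(a)|=O(\|x-a\|)$. This is Stepanov's theorem [13, 3.1.9].

**(C)** A Borel subset of $\mathbb R^n\times V$ with countable sections over $\mathbb R^n$ has a Borel projection to $\mathbb R^n$. A function with a Borel graph is Borel [15, 18.10 and 14.12].

**Corollary 3.1.** *Let $T\subset\mathbb R^n$ be a Borel set and let $g:T\to V$ be a Borel function such that*
$$p(g(x)-g(a))\le p(g(z)-g(a))\quad\text{for } a,x,z\in T,\ x\in[a,z].\tag{8}$$
*Then $T$ is, up to a null set, a countable union of measurable sets on each of which $g$ is Lipschitz.*

*Proof.* Splitting $T$, we may assume that $g$ is bounded. Put $g=0$ outside $T$. Let $\ell$ be a line parallel to a coordinate axis. By Theorem 3.1, $g$ has bounded variation on $T\cap\ell$. It therefore agrees there with a function of bounded variation on $\ell$, which is differentiable almost everywhere. By the density theorem, $g$ has an approximate derivative along $\ell$ at almost every point of $T\cap\ell$. Now apply (A) and Fubini's theorem. ■

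## 4. Application to Vector Functions

Let $f:K\to V$ be arbitrary. Define its set $S$ of centres by (4), with $e(a,x)=p(f(x)-f(a))$. We prove Theorem 2.2 in this setting.

**Lemma 4.1.** *If $a_0,\dots,a_k\in S$ and $x\in\operatorname{conv}\{a_0,\dots,a_k\}$, then*
$$p(f(x)-f(a_0))\le\sum_{i=1}^kp(f(a_i)-f(a_{i-1})).$$

*Proof.* The case $k=0$ is trivial. For $k\ge1$, write $x\in[a_0,z]$ with $z\in\operatorname{conv}\{a_1,\dots,a_k\}$. Then
$$p(f(x)-f(a_0))\le p(f(z)-f(a_0))\le p(f(z)-f(a_1))+p(f(a_1)-f(a_0)),$$
and induction applies. ■

**Lemma 4.2.** *There are measurable sets $A_1,A_2,\ldots\subset\operatorname{int}K$, covering $S$ up to a null set, such that $f$ is Lipschitz on each $S\cap A_i$.*

*Proof.* Since $f$ and $S$ are not assumed measurable, we first replace them by Borel objects. The function
$$h(x,y)=\inf_{r>0}\ \sup\{p(f(z)-y)\mid z\in K,\ \|z-x\|<r\}$$
is upper semicontinuous on $\operatorname{int}K\times V$. Let $G$ be the set of its zeros that lie in the closure of the graph of $f|_S$. Then $G$ is Borel.

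If $(x,y)$ and $(x,y')$ belong to $G$, approximating $(x,y')$ from the graph gives $p(y'-y)=0$. By symmetry $y=y'$. So by (C), $G$ is the graph of a Borel function $g$ on a Borel set $T$.

To verify (8), let $a,x,z\in T$ with $x=(1-t)a+tz$ and $0<t\le1$. Choose $a_j,x_j\in S$ with $(a_j,f(a_j))\to(a,g(a))$ and $(x_j,f(x_j))\to(x,g(x))$. The points $z_j=a_j+(x_j-a_j)/t$ tend to $z$ and eventually lie in $K$. Since $a_j$ is a centre,
$$p(f(x_j)-f(a_j))\le p(f(z_j)-g(z))+p(g(z)-f(a_j)).$$
The first term on the right tends to $0$, because $h(z,g(z))=0$. This gives (8).

It remains to show that $(x,f(x))\in G$ for almost every $x\in S$. Let $B$ run through a countable base of open balls in $V$. Each convex set $H_B=\operatorname{conv}(S\cap f^{-1}(B))$ has a null boundary. Suppose that $x\in S\cap\operatorname{int}K$ lies on none of these boundaries. Whenever $f(x)\in B$, the point $x$ is interior to $H_B$. By Carathéodory's theorem and Lemma 4.1 with $a_0=x$,
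$$p(f(z)-f(x))\le(n+1)\operatorname{diam}B,\qquad z\in H_B.$$
Hence $h(x,f(x))=0$. Apply Corollary 3.1 to $g$, and remove the boundaries of the sets $H_B$ from the resulting pieces. ■

**Lemma 4.3.** *For almost every $x^0\in S$ there is $L$ such that*
$$p(f(x)-f(x^0))\le L\|x-x^0\|\quad\text{for all } x \text{ near } x^0.\tag{9}$$

*Proof.* Almost every point $x^0$ of $S\cap A_i$ is a density point of the closure of this set. Choose $u_0,\dots,u_n\in\mathbb R^n$ and $\varepsilon>0$ so that $\operatorname{conv}\{u_0',\dots,u_n'\}$ contains the closed unit ball whenever $\|u_j'-u_j\|<\varepsilon$ for all $j$.

For small $r=\|x-x^0\|>0$, each open ball with centre $x^0+ru_j$ and radius $\varepsilon r$ contains a point of $S\cap A_i$. These $n+1$ points have $x$ in their convex hull, and their images lie within $O(r)$ of $f(x^0)$. Lemma 4.1 with $a_0=x^0$ gives (9). ■

Inequality (9) still allows $f$ to drop steeply near $x^0$. The next lemma will show that such drops supply centres in $n$ independent directions. For an open set $W\subset V$ put
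$$P_W(x)=\{a\in S\mid f(x)-f(a)\in W\}.$$

**Lemma 4.4.** *Fix an open set $W\subset V$. For almost every $x\in S$, if $x\in\operatorname{cl}P_W(x)$, then the affine hull of $P_W(x)$ is $\mathbb R^n$.*

*Proof.* Fix $i$ and $k<n$. Let $N$ be the set of $x\in S\cap A_i$ for which $\operatorname{aff}P_W(x)$ has dimension $k$ and contains $x$. Affine subspaces are closed, so it suffices to show that $N$ is null.

For $x\in N$ choose affinely independent points $a_0,\dots,a_k\in P_W(x)$. Since $f$ is continuous on $S\cap A_i$, they belong to $P_W(x')$ for all $x'\in N$ near $x$. For such $x'$,
$$x'\in\operatorname{aff}P_W(x')=\operatorname{aff}\{a_0,\dots,a_k\}.$$
So $N$ is locally contained in a proper affine subspace, and hence is null. ■

*Proof of Theorem 2.2.* Part i) follows from Theorem 3.1 and the equivalence of norms. Part ii) follows from (5), (9) and (B). The assertions about solutions of (2) and about $\Xi$-quasiconvex functions use Proposition 2.1.

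To prove iii), cover the unit sphere of $V$ by finitely many relatively open sets of diameter at most $1/4$. Let $\mathcal W$ be the family of open cones in $V\setminus\{0\}$ that they generate.

The set $E=A_i\cap\operatorname{int}S$ is measurable. Let $x^0\in E$ be a density point of $E$ at which the conclusions of Lemmas 4.3 and 4.4 hold, the latter for all $W\in\mathcal W$. Translate so that $x^0=0$ and $f(0)=0$. By (B), it is enough to prove that $|f(x)|=O(\|x\|)$.

Call $W\in\mathcal W$ *active* if $0\in\operatorname{cl}P_W(0)$. Choose a ball $U\subset S$ about $0$ on which (9) holds and which misses $P_W(0)$ for every inactive $W$. Then, for $x\in U$, every $W\in\mathcal W$ containing $-f(x)$ is active. Enlarge $L$ so that it is also a Lipschitz constant of $f$ on $E$.

If no cone is active, then $f=0$ on $U$ and we are done. Otherwise choose, for each active $W$, a basis $\mathcal B_W\subset P_W(0)$ of $\mathbb R^n$. Let $\mathcal B$ be the finite union of these bases, and put $\beta=\min_{a\in\mathcal B}|f(a)|>0$.

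*Step 1: a drop of $f$ spreads towards the chosen centres.* Let $x\in U$, $-f(x)\in W$, $a\in\mathcal B_W$ and $x'\in[x,a]$. We claim that
$$\min\{|f(x)|,\beta\}\le2|f(x')|+2L\|x\|.\tag{10}$$
Write $f(x)=-\lambda v$ and $f(a)=-\mu u$, where $\lambda,\mu>0$, $|u|=|v|=1$ and $|u-v|\le1/4$. If $p(-v)=1$, then $|f(x)|=p(f(x))\le L\|x\|$, and (10) holds.

Otherwise $p(v)=1$, so $p(u)\ge3/4$. With $s=\min\{\lambda,\mu\}$ we have
$$f(x)-f(a)=(\mu-s)u+s(u-v)+(\lambda-s)(-v).$$
Therefore
$$p(f(x)-f(a))\le(\mu-s)p(u)+\frac s4+p(f(x))\le\mu p(u)-\frac s2+L\|x\|.$$
On the other hand, since $a$ is a centre,
$$p(f(x)-f(a))\ge p(f(x')-f(a))\ge\mu p(u)-|f(x')|.$$
These two inequalities give (10).

*Step 2: reaching $E$ in $n$ moves.* Let $r=\|x\|>0$ be small. For a linearly independent tuple $\mathbf a=(a_1,\dots,a_n)$ from $\mathcal B$ and for $t\in[0,r]^n$, put
$$x_0=x,\qquad x_k=(1-t_k)x_{k-1}+t_ka_k,\qquad \Psi_{\mathbf a}(x,t)=x_n.\tag{11}$$
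Then $\|x_k\|\le Rr$, where $R=1+n\max_{a\in\mathcal B}\|a\|$. In particular all $x_k$ lie in $U$.

The derivative of $\Psi_{\mathbf a}$ in $t$ at $(0,0)$ is the invertible matrix with columns $a_1,\dots,a_n$. Hence, for small $r$, the map $\Psi_{\mathbf a}(x,\cdot)$ is injective on $[0,r]^n$, and its Jacobian is bounded away from zero uniformly in $x$. Since $0$ is a density point of $E$, the set of $t$ with $\Psi_{\mathbf a}(x,t)\notin E$ has measure $o(r^n)$. There are finitely many tuples, so we can fix one $t\in[0,r]^n$ such that
$$\Psi_{\mathbf a}(x,t)\in E\quad\text{for every linearly independent tuple } \mathbf a \text{ from } \mathcal B.\tag{12}$$

*Step 3: choosing the moves.* With this $t$, we select the tuple in (11) one vector at a time. Suppose $a_1,\dots,a_{k-1}$ have been chosen. If $f(x_{k-1})=0$, we stop. Otherwise $-f(x_{k-1})$ lies in an active cone $W$, and we take $a_k\in\mathcal B_W$ outside the span of $a_1,\dots,a_{k-1}$.

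The process ends at a zero of $f$ or, by (12), at a point $x_n\in E$. In both cases $|f|\le LRr$ at the last point. By (10), each move satisfies
$$\min\{|f(x_{k-1})|,\beta\}\le2|f(x_k)|+2LRr.$$
If $|f(x_k)|=O(r)$, the right side is less than $\beta$ for small $r$, and so $|f(x_{k-1})|=O(r)$. Going back through at most $n$ moves gives $|f(x)|=O(r)$, with a constant independent of $x$. ■

## 5. Application to Finite Sets of Values

A function is *approximately differentiable* at a point if it is differentiable there along a set having density one at that point. This weaker property survives when the values of $F$ are finite sets.

**Theorem 5.1.** *Let $F:K\rightsquigarrow Y$ be continuous and let each $F(x)$ be finite. Then, for every $\xi\in C'$, the function $\varphi_\xi$ is approximately differentiable at almost every centre of $F$, and in particular at almost every solution of (2).*

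*Proof.* Here $p=d(\cdot,-C)$. By continuity, $S$ is closed in $K$. Let $M(x)$ be the set of $C$-minimal points of $F(x)$. Since $F(x)\subset M(x)+C$, replacing $F$ by $M$ changes neither $e$ nor $\varphi_\xi$.

Over $\operatorname{int}K$ the graph of $M$ is Borel. Indeed, it is obtained from the graph of $F$ by removing the relatively closed sets
$$\{(x,y)\mid y-y'\in C \text{ and } \|y-y'\|\ge1/j \text{ for some } y'\in F(x)\},\qquad j\ge1.$$

Consider tuples $(G_1,\dots,G_k)$ of balls from a countable base of $Y$ such that
$$p(y'-y)>\operatorname{diam}G_i\quad\text{for } y\in G_i,\ y'\in G_j,\ i\ne j.\tag{13}$$
For such a tuple, let $T$ be the set of $x\in S\cap\operatorname{int}K$ for which $M(x)$ consists of exactly one point $f_i(x)$ from each $G_i$. By (C), the set $T$ and the functions $f_i$ are Borel. Distinct points $y,y'\in M(x)$ satisfy $p(y'-y)>0$. Therefore these countably many sets $T$ cover $S\cap\operatorname{int}K$.

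For $a,x\in T$, formulas (3) and (13) give
$$e(a,x)=\max_ip(f_i(x)-f_i(a)).$$
So Corollary 3.1 applies to $(f_1,\dots,f_k)$, with the gauge $\max_ip(v_i)$ on $Y^k$. On each resulting piece, $\varphi_\xi=\min_i\langle\xi,f_i\rangle$ is Lipschitz. By Lipschitz extension, Rademacher's theorem and the density theorem, it is approximately differentiable almost everywhere on that piece. ■

The word "approximately" cannot be omitted, even for $\Xi$-quasiconvex functions with two-point values.

*Example 5.1.* Let $K=[0,1]$, $Y=\mathbb R^3$ with the maximum norm, and $C=\mathbb R^3_+$. We construct a continuous $\Xi$-quasiconvex svf
$$F(t)=\{(t,-t,0),\ (s(t),1,-u(t))\}$$
for which every point solves (2), while $\varphi_{(0,0,1)}=-u$ fails to be differentiable on a set of measure at least $2/3$.

A dyadic number $c\in(0,1)$ has *generation* $k$ if its reduced denominator is $2^k$. Put
$$\delta_c=2^{-k-1},\qquad r_c=8^{-k-1},\qquad J_c=[c-r_c,c+r_c].$$
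Proceeding by generations, retain $c$ if $J_c$ has distance at least $\delta_c$ from all retained intervals of earlier generations. Any two retained intervals $J_c$, $J_{c'}$ then have distance at least $\min\{\delta_c,\delta_{c'}\}$.

For retained $c$, let $I_c$ be the middle half of $J_c$. On $I_c$, let $u$ be the tent function which equals $\delta_c$ at $c$ and vanishes at the ends. Put $u=0$ outside these intervals. Let $s=3-2\delta_c$ on $I_c$, let $s$ return linearly to $3$ at the ends of $J_c$, and put $s=3$ elsewhere. Both functions are continuous.

Writing $u_0=u(t_0)$ and $s_0=s(t_0)$, we obtain from (3)
$$e(t_0,t)=\max\Big\{|t-t_0|,\ \min\big\{u_0,\ \max\{s(t)-s_0,\ u_0-u(t),\ 0\}\big\}\Big\}.$$
If $u_0=0$, this equals $|t-t_0|$. If $t_0\in I_c$, then
$$e(t_0,t)=\begin{cases}\max\{|t-t_0|,\ u_0-u(t)\},& t\in I_c,\\ \max\{|t-t_0|,\ u_0\},& t\notin I_c.\end{cases}$$
The second line is clear when $u(t)=0$. Suppose $t\in I_{c'}$ with $c'\ne c$. If $c'$ has a later generation than $c$, then $s(t)-s_0\ge\delta_c\ge u_0$. Otherwise $|t-t_0|\ge\delta_c\ge u_0$. This proves the formula.

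It follows that $e(t_0,t)$ is nondecreasing as $t$ moves away from $t_0$. So Proposition 2.1 iii) applies.

Let $\Omega$ be the union of all intervals $(c-8r_c,c+8r_c)$. Its measure is at most $\sum_k4^{-k}=1/3$. Suppose that $c$, of generation $k$, is rejected because of $c'$. Since $|c-c'|\ge2^{-k}$,
$$|c-c'|<r_{c'}+r_c+\delta_c\le r_{c'}+\tfrac34|c-c'|.$$
Thus $2^{-k}\le|c-c'|<4r_{c'}$, and every point within $2^{-k}$ of $c$ lies in $\Omega$.

The binary expansion of almost every $t\notin\Omega$ contains arbitrarily long blocks $10\ldots0$. If the $k$-th digit is $1$ and is followed by $l$ zeros, the truncation $c$ at that digit has generation $k$, and $|t-c|\le2^{-k-l}$. So $c$ is retained. Since $u(t)=0$,
$$\frac{u(c)-u(t)}{|c-t|}\ge2^{l-1}.$$
Hence $u$ is not differentiable at $t$.

## 6. Generalized Quasiconvexity with Convex Values

Let $F$ have convex values. Put $Q=\{\xi\in C'\mid\|\xi\|\le1\}$ and $\sigma_x(\xi)=\min\langle\xi,F(x)\rangle$ for $\xi\in Y^*$. By separation,
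$$d(y,F(x)+C)=\max_{\xi\in Q}\big(\sigma_x(\xi)-\langle\xi,y\rangle\big).$$
Taking the maximum over $y\in F(a)$ gives
$$e(a,x)=\max_{\xi\in Q}\big(\sigma_x(\xi)-\sigma_a(\xi)\big).\tag{14}$$

**Corollary 6.1.** *Let $F$ be $\Xi$-quasiconvex with convex values, and suppose that the functions $\sigma_x|_Q$, $x\in K$, span a finite-dimensional space. Then all $\varphi_\xi$, $\xi\in C'$, are differentiable outside one null set.*

*Proof.* On this space $p(\sigma)=\max_Q\sigma$ is a gauge. By (14), every point is a centre of $x\mapsto\sigma_x|_Q$. Apply Theorem 2.2 iii) in the form proved in Sec. 4. ■

This covers $F(x)=f(x)+\sum_{i=1}^k\lambda_i(x)M_i$, with fixed compact convex sets $M_i$ and $\lambda_i\ge0$. Without the assumption on the span, very little regularity remains.

From now on $K=[0,1]^n$. For $\alpha>0$ put
$$\omega_\alpha(r)=(\log_2(2/r))^{-\alpha},\qquad 0<r\le1.$$
Let $H_\alpha$ be the class of functions $g:K\to\mathbb R$ with $|g(x)-g(x')|\le\mathrm{const}\cdot\omega_\alpha(\|x-x'\|_\infty)$ for $x\ne x'$. It contains all Hölder functions, including nowhere differentiable ones.

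**Theorem 6.1.** *Let $K=[0,1]^n$, $m=\dim Y\ge2$ and $\xi^0\in C'\setminus\{0\}$.*

i) *If $\alpha>2/(m-1)$, then for every $g\in H_\alpha$ there is a continuous $\Xi$-quasiconvex svf $F:K\rightsquigarrow Y$ with convex values such that $\varphi_{\xi^0}=g$ and every point of $K$ solves (2).*

ii) *If $0<\alpha<2/(m-1)$, there is $g\in H_\alpha$ which is not equal to $\varphi_{\xi^0}$ for any bounded svf $F$ with convex values and $S(F)=K$.*

We use two known devices. One is that Hamiltonian paths of a cube give long curves with increasing chords for the maximum norm, compare [16]. The other is the perturbation of a ball on many disjoint caps, as in the entropy estimates of [3, 11].

**Lemma 6.1.** *There are continuous curves $\gamma_k:[0,1]\to[0,1]^{2^k}$, $k\ge1$, such that*
$$\Delta(a,x)=\max_{k\ge1,\ 1\le i\le n}2^{-\alpha k}\|\gamma_k(x_i)-\gamma_k(a_i)\|_\infty$$
*is nondecreasing along the rays from each $a\in K$, and $\Delta(a,x)\ge4^{-\alpha}\omega_\alpha(\|x-a\|_\infty)$ for $x\ne a$.*

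*Proof.* Let $\gamma_k$ run at constant speed along a Hamiltonian edge path of the cube of dimension $2^k$. Each edge takes time $\tau_k=1/(2^{2^k}-1)$.

Move from any point of the path in either direction. The distance from the starting point is nondecreasing on the current edge and on the next one, at whose end it equals $1$. Each later edge is disjoint from the starting edge. Disjoint edges of a cube lie in opposite facets, so the distance remains $1$. This proves the monotonicity. It also shows that $\|\gamma_k(t)-\gamma_k(s)\|_\infty=1$ when $|t-s|\ge2\tau_k$.

Put $r=\|x-a\|_\infty$, and let $k\ge1$ be least with $2\tau_k\le r$. Then $2^{k-2}\le\log_2(2/r)$, so $\Delta(a,x)\ge2^{-\alpha k}\ge4^{-\alpha}\omega_\alpha(r)$. ■

*Proof of Theorem 6.1.* i) Fix an auxiliary Euclidean norm $\|\cdot\|_2$ on $Y^*$. All caps below lie on its unit sphere. Since $C$ is pointed, $\operatorname{int}C'\neq\emptyset$. Choose a closed cap $\Omega_0$ about $\xi^0/\|\xi^0\|_2$ and an open cap $\Omega\subset\operatorname{int}C'$ disjoint from it.

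Put $\rho_k=\kappa2^{-\alpha k/2}$. The assumption on $\alpha$ gives
$$\sum_k2n\,2^k\rho_k^{m-1}=\mathrm{const}\cdot\kappa^{m-1}<\infty.$$
For small $\kappa>0$ we can therefore place pairwise disjoint closed caps in $\Omega$, with $2n\,2^k$ of them of radius $\rho_k$ for every $k$. Indeed, choose their centres in a smaller concentric cap, in order of decreasing radius, avoiding the doubles of the earlier caps. The total area to be avoided is $O(\kappa^{m-1})$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1/2,\infty)$. To a cap with centre $w$ and radius $\rho_k$ attach the positively homogeneous function
$$\theta(\xi)=\mu\,\|\xi\|_2\ \chi\Big(\rho_k^{-2}\Big\|\frac{\xi}{\|\xi\|_2}-w\Big\|_2^2\Big),\qquad\theta(0)=0,$$
where $\mu>0$ is chosen so that $\max_Q\theta=2^{-\alpha k}$. Since $w/\|w\|\in Q$, we have $\mu=O(2^{-\alpha k})=O(\rho_k^2)$. Hence the second derivatives of all these functions are uniformly bounded on the unit sphere.

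Group the functions of level $k$ in pairs, and denote the differences within the pairs by $\psi_{kij}$, for $1\le i\le n$ and $1\le j\le2^k$. Then
$$\max_Q\,(b\,\psi_{kij})=2^{-\alpha k}|b|,\qquad b\in\mathbb R.\tag{15}$$
Take one more nonnegative function $\theta_0$ of the same form, supported in the cone over $\Omega_0$, with $\theta_0(\xi^0)=1$. By Lemma 6.1 there is $\lambda>0$ such that
$$|g(x)-g(a)|\max_Q\theta_0\le\lambda\Delta(a,x),\qquad a,x\in K.\tag{16}$$

For $R>0$ choose $y^*\in Y$ with $\langle\xi^0,y^*\rangle=R\|\xi^0\|_2$. Writing $\gamma_{kj}$ for the coordinates of $\gamma_k$, define
$$\sigma_x(\xi)=\langle\xi,y^*\rangle-R\|\xi\|_2+g(x)\theta_0(\xi)+\lambda\sum_{k,i,j}\gamma_{kj}(x_i)\psi_{kij}(\xi).$$
The series converges uniformly for $x\in K$ and bounded $\xi$.

We claim that $\sigma_x$ is concave for all $x$ if $R$ is large. Each partial sum is positively homogeneous and smooth away from $0$. At a unit vector $\xi$ its Hessian annihilates $\xi$. On $\xi^\perp$ the Hessian is at most $(-R+\mathrm{const})$ times the identity, because the caps are disjoint and the coefficients are bounded. So for large $R$ each partial sum is concave on the lines avoiding $0$, and by continuity on all lines. The claim follows by passing to the limit.

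Thus $\sigma_x=\min\langle\cdot,F(x)\rangle$ for a unique nonempty compact convex set $F(x)$. By uniform convergence $F$ is continuous, and $\varphi_{\xi^0}(x)=\sigma_x(\xi^0)=g(x)$. Since the caps are disjoint, (14), (15) and (16) give
$$e(a,x)=\lambda\Delta(a,x).$$
Lemma 6.1 and Proposition 2.1 iii) complete the proof of i).

ii) It suffices to treat $n=1$, since we may take $g$ depending on the first coordinate only. Put $g(t)=\omega_\alpha(t)\sin(1/t)$ and $g(0)=0$.

Let $s<t$ and $r=t-s$. If $s\le r^{1/4}$, then $t\le2r^{1/4}$, and both $g(s)$ and $g(t)$ are $O(\omega_\alpha(r))$. Otherwise $|g'|=O(r^{-1/2})$ on $[s,t]$, so $|g(t)-g(s)|=O(r^{1/2})$. Hence $g\in H_\alpha$.

Suppose that $g=\varphi_{\xi^0}$, where $F$ is bounded, has convex values, and $S(F)=K$. Put $s_j=1/(2\pi j)$ and $t_j=1/(2\pi j-3\pi/2)$. For $1\le i<j\le N$ we have $s_j<t_j<s_i$. By (4) and (14),
$$e(s_j,s_i)\ge e(s_j,t_j)\ge\frac{g(t_j)-g(s_j)}{\|\xi^0\|}\ge c\,(\log N)^{-\alpha},$$
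with $c>0$ independent of $N$. Since $e$ does not exceed the Hausdorff distance, the sets $F(s_1),\dots,F(s_N)$ have mutual distances at least $c(\log N)^{-\alpha}$.

By Bronshtein's theorem [3], a fixed ball in $Y$ contains at most $\exp(\mathrm{const}\cdot\varepsilon^{-(m-1)/2})$ compact convex sets at mutual distances at least $\varepsilon$, for small $\varepsilon$. Therefore
$$\log N\le\mathrm{const}\cdot(\log N)^{\alpha(m-1)/2}.$$
This is false for large $N$, because $\alpha(m-1)/2<1$. ■

*Remark 6.1.* The critical exponent $2/(m-1)$ depends neither on the norm nor on the cone. Theorem 6.1 does not decide the endpoint $\alpha=2/(m-1)$.
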